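# Agnostically Learning Intersections of Halfspaces with Queries in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning, with membership queries, of intersections of $k$ halfspaces in $n$ dimensions. For every fixed $\epsilon>0$ we give an improper learning algorithm that reaches error $\mathsf{opt}+\epsilon$ in time
$$\mathrm{poly}(n)\cdot k^{O(\log\log k)}.$$
It works under the Gaussian distribution and under the uniform distributions on $\{-1,1\}^n$ and $[0,1]^n$, with no assumption on weights or margins. For $k=\mathrm{poly}(n)$, the previous bounds were $n^{O(\log n)}$ or larger, with or without queries.

The proof rests on a switching lemma for smoothed polytopes, which also yields the following (again for fixed $\epsilon$):

- Polytopes with $k$ facets and Gaussian surface area at most $S$, where $S\ge1$, are agnostically learnable with queries under the Gaussian distribution in time $\mathrm{poly}(n)(\log k)^{O(S^2)}$. Klivans, O'Donnell and Servedio proved an upper bound of $n^{O(S^2)}$ and a query lower bound of $2^{\Omega(S^2)}$.
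- Every intersection of $k$ halfspaces over $\{-1,1\}^n$ is $\epsilon$-close, under the uniform distribution, to a linear combination of $k^{O(\log\log k)}$ cosines of affine functions. This extends Mansour's theorem from CNF formulas to arbitrary polytopes.

## 1 Introduction

**1.1 Motivation: How fast can polytopes be learned?** Klivans, O'Donnell and Servedio [KOS08] showed that sets of Gaussian surface area $S$ are agnostically learnable to constant accuracy in time $n^{O(S^2)}$. An intersection of $k$ halfspaces, which we call a *polytope with $k$ facets*, has $S=O(\sqrt{\log k})$. Such polytopes can therefore be learned in time $n^{O(\log k)}$. The same paper uses polytopes to prove a lower bound of $2^{\Omega(S^2)}=k^{\Omega(1)}$, for $k$ between $\mathrm{poly}(n)$ and $2^{c\sqrt n}$, which holds even with membership queries.

For polynomially many facets, the lower bound is polynomial and the upper bound is quasi-polynomial. With random examples alone, statistical query lower bounds indicate that the upper bound is nearly right [HSSV22]. With membership queries, the dependence on $n$ can be made polynomial [DKKTZ24], but the dependence on $k$ has remained quasi-polynomial.

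We show that with membership queries the *lower* bound is nearly right: it can be matched up to a factor $\log\log k$ in the exponent. The same running time is achievable on the Boolean cube, where polytopes include all CNF formulas.

**1.2 The complexity measure: Wiener norm.** A low-degree approximation is too large to write down in the time we allow. We use a different expansion. For $\omega\in\mathbb R^n$, let $e_\omega(x)=e^{\mathrm i\,\omega\cdot x}$.

**Definition 1.** *The* Wiener norm *of $P:\{-1,1\}^n\to\mathbb C$ is*
$$\|P\|_A=\inf\Big\{\sum_j|c_j| \;:\; P=\sum_j c_je_{\omega_j}\text{ on }\{-1,1\}^n\Big\},$$
*where the sums are finite and the $\omega_j\in\mathbb R^n$ are arbitrary.*

Norms of this kind are classical, and Barron [Bar93] used a weighted version to study neural networks. Since $x_j=-\mathrm i e^{\mathrm i\pi x_j/2}$, every parity has Wiener norm $1$. Thus $\|P\|_A$ is at most the usual Fourier $\ell_1$ norm. We also record:

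**Fact 2.** *The Wiener norm is a norm, it satisfies $\|PQ\|_A\le\|P\|_A\|Q\|_A$, and it does not increase when variables are fixed to constants.*

**1.3 Our main results.** Throughout, $k\ge2$, $0<\epsilon<1/2$, and $\log$ has base 2. For a sufficiently large absolute constant $C$, put
$$R(k,\epsilon)=\Big(\frac{\log k}{\epsilon}\Big)^{C\,\epsilon^{-2}\log(1/\epsilon)\,\log k}.$$
For fixed $\epsilon$ this is $k^{O(\log\log k)}$. The learning model is defined in Section 2.2.

**Theorem 3.** *Intersections of $k$ halfspaces are agnostically learnable with membership queries, to error $\mathsf{opt}+\epsilon$, in time $\mathrm{poly}(n,R(k,\epsilon))$. This holds under the uniform distribution on $\{-1,1\}^n$, the uniform distribution on $[0,1]^n$, and any given Gaussian distribution on $\mathbb R^n$.*

In Gaussian space the exponent is governed by surface area, as in [KOS08], but the base $n$ is replaced by $\log k$.

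**Theorem 4.** *Let $S\ge1$. Under the standard Gaussian distribution, intersections of $k$ halfspaces with Gaussian surface area at most $S$ are agnostically learnable with membership queries, to error $\mathsf{opt}+\epsilon$, in time*
$$\mathrm{poly}(n)\cdot\Big(\frac{\log k}{\epsilon}\Big)^{O(S^2\epsilon^{-2}\log(1/\epsilon))}.$$

Behind these results is a structural theorem whose bound does not involve $n$.

**Theorem 5.** *Let $f:\{-1,1\}^n\to\{0,1\}$ be the indicator of an intersection of $k$ halfspaces. There is a real function $P$ such that, under the uniform distribution,*
$$\mathbf E|f-P|\le\epsilon,\qquad \mathbf E(f-P)^2\le\epsilon,\qquad \|P\|_A\le R(k,\epsilon).$$

The Wiener norm bound gives sparsity. Sample $N$ terms from a nearly optimal expansion of $P$, with probabilities proportional to $|c_j|$, rescale and average them, and take the real part. The expected squared error is $O(\|P\|_A^2/N)$. So $f$ is $O(\epsilon)$-close to a linear combination of $\lceil R(k,\epsilon)^2/\epsilon^2\rceil$ cosines of affine functions.

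**1.4 Our techniques.** The proof of Theorem 5 has three steps.

First, we replace each halfspace by a logistic function. The right scale for a weight vector $u$ is set by the quantity $\sum_j\min(u_j^2,1)$, which generalizes the width of a clause. Every polytope is close to a product of logistic functions of width $\mathrm{poly}(\log k/\epsilon)$, whatever its weights.

Second, and this is the main step, we show that heavy noise makes such a product exponentially close to a function of Wiener norm at most $2$. After a random restriction, the small weights of a constraint move its argument only slightly. The logistic function then changes by a small fraction of its distance to $\{0,1\}$. Such a change can be represented exactly by a new Boolean variable that is left free with small probability. The product becomes an average of randomly restricted CNF formulas, and Håstad's switching lemma applies.

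Third, we undo the noise by polynomial extrapolation. This costs a factor $\mathrm{poly}(\log k/\epsilon)$ per degree, and noise sensitivity bounds show that only $O_\epsilon(\log k)$ degrees matter.

To learn, we need a Goldreich–Levin procedure for real frequencies. Ours does not look for the frequencies. It builds, one variable at a time, a small subspace that retains the correlation of the labels with every $e_\omega$.

**1.5 Relationship with Mansour's theorem.** Mansour [Man95] proved that a CNF with $s$ clauses is approximated to constant accuracy by a polynomial with $s^{O(\log\log s)}$ monomials. Gopalan, Kalai and Klivans [GKK08] turned such approximations into agnostic query algorithms. Monomials cannot suffice for polytopes, since even Majority needs $\Omega(n)$ of them.

For fixed $\epsilon$, Theorem 5 contains Mansour's theorem. Given a CNF $f$, delete its clauses of width above $\log(s/\epsilon)$. Then $f(x\circ y)$, where $\circ$ is the coordinatewise product, is a CNF with at most $s^2/\epsilon$ clauses. If $P(x,y)$ approximates it, then $z\mapsto\mathbf E_xP(x,x\circ z)$ approximates $f$. This function has Fourier $\ell_1$ norm at most $\|P\|_A$, because a convolution of two functions of modulus one has Fourier $\ell_1$ norm at most one.

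Removing the $\log\log k$ from Theorem 5 would therefore prove Mansour's conjecture for fixed accuracy. We do not remove it. Our dependence on $\epsilon$ is also weaker than Mansour's is for CNFs.

**1.6 Comparison with previous work.** The table gives running times for intersections of $k$ halfspaces at fixed accuracy.

| Source | Distribution | Model | Time |
|---|---|---|---|
| [KOS08, PSW26] | Gaussian | agnostic, examples | $n^{O(\log k)}$ |
| [Vem10] | Gaussian | noise-free, examples | $\mathrm{poly}(n)\,k^{O(\log k)}$ |
| [Kan14] | Boolean cube | agnostic, examples | $n^{O(\log k)}$ |
| [DKKTZ24] | Gaussian | agnostic, queries | $\mathrm{poly}(n)\,2^{\mathrm{polylog}\,k}$ |
| Theorem 3 | Gaussian, Boolean cube, solid cube | agnostic, queries | $\mathrm{poly}(n)\,k^{O(\log\log k)}$ |

Several ingredients come from earlier work.

- The passage from a switching lemma to a low-degree $\ell_1$ bound follows Mansour's plan.
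- Smoothing a polytope and splitting its constraints into heads and tails are techniques from pseudorandomness [HKM12, ST17, OST19]. The boundary estimate in Lemma 11 is a variant of the Littlewood–Offord theorem of [OST19], proved with Peres's grouping of variables [Per04].
- Applying noise before truncating the degree, which gives $\epsilon^{-2}\log(1/\epsilon)$ in place of $\epsilon^{-4}$, is as in [PSW26].
- Lemma 15 adapts the sequential singular value truncation used for tensor trains [Ose11], agnostic tomography [BBK+25] and implicit moment estimation [LL22, DK24].
- The loop in Theorem 16 is standard boosting [TTV09, Fel10].

The main new ingredient is the switching lemma for smoothed polytopes, Lemma 12.

**1.7 Organization.** Section 2 states the results we quote and defines the learning model. Section 3 proves Theorem 5. Section 4 gives the algorithm, and Section 5 deduces Theorems 3 and 4.

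## 2 Preliminaries

**2.1 Noise, restrictions, surface area.** Norms $\|\cdot\|_1,\|\cdot\|_2$ and inner products on the cube refer to the uniform distribution. The letters $c,C$ denote positive absolute constants.

A *$p$-random restriction* $\rho$ leaves each variable free with probability $p$ and otherwise fixes it to a uniform sign, independently. We regard $F|_\rho$ as a function on the original cube. The *noise operator* is $T_pF=\mathbf E_\rho F|_\rho$. It multiplies the degree-$j$ part of $F$ by $p^j$ and contracts $\|\cdot\|_1$ and $\|\cdot\|_2$. By Fact 2 it also contracts $\|\cdot\|_A$.

The *noise sensitivity* $\mathbb{NS}_\delta(f)$ is $\Pr[f(x)\ne f(y)]$ for $(1-\delta)$-correlated uniform strings $x,y$. For $\{0,1\}$-valued $f$ it equals $\|f-T_{1-\delta}f\|_1$. The *average sensitivity* is the expected number of coordinates whose negation changes $f$.

**Theorem 6** (Kane [Kan14]). *An intersection of $k$ halfspaces over $\{-1,1\}^n$ has average sensitivity $O(\sqrt{n\log k})$ and noise sensitivity $\mathbb{NS}_\delta=O(\sqrt{\delta\log k})$.*

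Write $\mathrm{DT}(\Phi)$ for decision tree depth. A $\{0,1\}$-valued function $\Phi$ has Fourier $\ell_1$ norm at most $2^{\mathrm{DT}(\Phi)}$.

**Theorem 7** (Håstad [Hås86]; see [O'D14, Section 4.4]). *If $\Phi$ is a CNF of width $w$ and $\rho$ is $p$-random, then $\Pr[\mathrm{DT}(\Phi|_\rho)\ge s]\le(5pw)^s$ for every integer $s\ge0$.*

We write $\Gamma(K)$ for Gaussian surface area, as defined in [KOS08]. We use it only through the following.

**Fact 8.** *Let $K\subseteq\mathbb R^n$ be convex, and let $x,y$ be $(1-\delta)$-correlated standard Gaussian vectors.*

1. *$\Pr[\mathbf 1_K(x)\ne\mathbf 1_K(y)]\le\sqrt{\pi\delta}\,\Gamma(K)$* (Ledoux–Pisier; [KOS08, Corollary 14]).
2. *If $K$ has $k$ facets, then $\Gamma(K)=O(\sqrt{\log k})$* (Nazarov; [KOS08, Theorem 20]).
3. *$\Pr[\mathrm{dist}(x,\partial K)\le r]\le Cn^{1/4}r$ for all $r>0$* (Ball [Bal93]; see [Rai19, Proposition 1.1]).

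**2.2 Learning model.** Let $\mathcal D$ be a known distribution and $g$ an unknown measurable function with values in $[-1,1]$. A *membership query* at $x$ returns a label in $\{-1,1\}$ with mean $g(x)$, independently of earlier answers. An arbitrary fixed labeling is a special case. The error of a $\pm1$-valued function $h$ is $\mathrm{err}(h)=(1-\mathbf E_{\mathcal D}[gh])/2$. When speaking of errors, we identify sets with their $\pm1$ indicators.

**Definition 9.** *An algorithm* agnostically learns $\mathcal C$ with membership queries *if, for every $g$, with probability at least $9/10$ it outputs a hypothesis $h$ with $\mathrm{err}(h)\le\mathsf{opt}+\epsilon$, where $\mathsf{opt}=\inf_{f\in\mathcal C}\mathrm{err}(f)$.*

The hypothesis need not lie in $\mathcal C$, but it must be evaluable within the stated running time. We count real arithmetic operations. We treat diagonalizing a symmetric matrix, and sampling a uniform or Gaussian variable conditioned on an interval, as polynomial-time operations.

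## 3 Bounding the Wiener Norm in Terms of Noise Sensitivity

**3.1 Soft polytopes.** Let $\sigma(s)=1/(1+e^{-s})$.

**Definition 10.** *A* soft polytope *with $k$ factors and* width *$W$ is a function*
$$F(x)=\prod_{i=1}^k\sigma(b_i-u_i\cdot x),\qquad\text{where }\sum_j\min(u_{ij}^2,1)\le W\text{ for every }i.$$

**Lemma 11.** *Let $f$ be the $\{0,1\}$ indicator of an intersection of $k$ halfspaces over $\{-1,1\}^n$. There is a soft polytope $F$ with $k$ factors and width $(\log k/\epsilon)^{O(1)}$ such that $\|f-F\|_1\le\epsilon$.*

*Proof.* Let the constraints be $a_i\cdot x\le\theta_i$. Put $M=\lceil C_1\epsilon^{-2}\log k\rceil$ for a large constant $C_1$, and $m=8M\ln(2kM)$.

Call constraint $i$ *sparse* if $a_i$ has at most $m$ nonzero entries, and *dense* otherwise. For a sparse constraint, raise $\theta_i$ slightly and rescale so that $|a_i\cdot x-\theta_i|>1/2$ on the whole cube, without changing the halfspace there. Rescale each dense constraint so that
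$$\sum_j\min(a_{ij}^2,1)=m,$$
which is possible by continuity. Define
$$K^\pm=\{x:\ a_i\cdot x\le\theta_i\pm1/2\text{ for all }i\}.$$
We claim that $\Pr[x\in K^+\setminus K^-]\le\epsilon/2$.

Assign each coordinate independently and uniformly to one of $M$ blocks. For a dense constraint $i$ and a block $B$, the sum $\sum_{j\in B}\min(a_{ij}^2,1)$ has mean $8\ln(2kM)$. By the Chernoff bound, it is below $1$ with probability at most $1/(2kM)$. We may therefore fix a partition with $\sum_{j\in B}a_{ij}^2\ge1$ for all dense $i$ and all blocks $B$.

For a dense $i$, let $Y_{iB}=\sum_{j\in B}a_{ij}x_j$. This variable is symmetric and has $\mathbf EY_{iB}^4\le3(\mathbf EY_{iB}^2)^2$. The Paley–Zygmund inequality gives
$$\Pr[Y_{iB}\le-1/2]\ge3/32>1/12.$$
Call $x$ *typical* if, for every dense $i$, at least $M/24$ blocks have $Y_{iB}\le-1/2$. By Hoeffding's inequality, $x$ is atypical with probability at most $ke^{-M/288}$.

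Let $N(x)$ count the blocks whose negation changes membership in $K^+$. If $x\in K^+\setminus K^-$, then some constraint $i$, necessarily dense, has $-1/2<a_i\cdot x-\theta_i\le1/2$. Negating a block with $Y_{iB}\le-1/2$ raises $a_i\cdot x$ by at least $1$ and so leaves $K^+$. Hence $N(x)\ge M/24$ for every typical $x\in K^+\setminus K^-$.

We can generate a uniform $x$ by drawing a uniform $y$ and multiplying each block by an independent sign. For fixed $y$, membership in $K^+$ is an intersection of $k$ halfspaces in these $M$ signs. Theorem 6 gives $\mathbf EN=O(\sqrt{M\log k})$. By Markov's inequality,
$$\Pr[x\in K^+\setminus K^-]\le ke^{-M/288}+O\Big(\sqrt{(\log k)/M}\Big)\le\epsilon/2,$$
which proves the claim.

Finally, let $\lambda=2\ln(2k/\epsilon)$ and $F(x)=\prod_i\sigma(\lambda(\theta_i-a_i\cdot x))$. Its width is at most $\lambda^2m$. Outside $K^+\setminus K^-$ we have $|F-f|\le ke^{-\lambda/2}=\epsilon/2$. ∎

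**3.2 A switching lemma for soft polytopes.**

**Lemma 12.** *Let $F$ be a soft polytope with $k$ factors and width $W\ge1$, and let $t\ge1$. There are a number $p$ with $c/(W^2t^3)\le p\le1/250$ and a real function $Q$ such that*
$$\|Q\|_A\le2,\qquad \|T_pF-Q\|_2^2\le2ke^{-t}.$$

*Proof.* Set
$$q=\frac1{250},\quad\tau=\frac q{4t},\quad w=\Big\lceil\frac W{\tau^2}\Big\rceil,\quad p_1=\frac{q^2}{4tW},\quad p_2=\frac1{40w},\quad p=p_1p_2.$$
Also set $\kappa=1-(1-p_2)^w$, and note that $\kappa\ge1-e^{-1/40}>5q$.

*Step 1: the small weights have a small effect.* The *head* $H_i=\{j:|u_{ij}|>\tau\}$ has at most $w$ elements, and $\sum_{j\notin H_i}u_{ij}^2\le W$. Let $\rho$ be a $p_1$-random restriction with set of free variables $J$, and put
$$\xi_i(x)=\sum_{j\in J\setminus H_i}u_{ij}x_j.$$
Over the joint choice of $J$ and $x$, this is a sum of independent centered variables. Each is bounded by $\tau$, and the total variance is at most $p_1W$. Bernstein's inequality gives
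$$\Pr_{J,x}\big[|\xi_i(x)|>q\big]\le2\exp\Big(-\frac{q^2/2}{p_1W+\tau q/3}\Big)\le2e^{-t}.\tag{1}$$

Fix $\rho$. Let $\alpha=(i,h)$ range over pairs consisting of a factor $i$ and an assignment $h$ to $H_i\cap J$. Let $I_\alpha(x)$ be the indicator that $x$ agrees with $h$, and write $\xi_\alpha=\xi_i$. When $I_\alpha(x)=1$, the restriction of $u_i\cdot x-b_i$ equals $s_\alpha+\xi_\alpha(x)$ for a constant $s_\alpha$. For each $i$ exactly one indicator equals $1$, so
$$F|_\rho(x)=\prod_\alpha\Big(1-I_\alpha(x)\,\sigma\big(s_\alpha+\xi_\alpha(x)\big)\Big).$$

Let $\Lambda$ be the $4q$-periodic function with $\Lambda(s)=s$ on $[-q,q]$ and $\Lambda(s)=2q-s$ on $[q,3q]$. Define $G_\rho$ by the same product, with $\Lambda(\xi_\alpha(x))$ in place of $\xi_\alpha(x)$, and put
$$Q=\mathbf E_\rho\,T_{p_2}G_\rho.$$
Both $F|_\rho$ and $G_\rho$ take values in $[0,1]$, and they agree when all $|\xi_i(x)|\le q$. Since $T_pF=\mathbf E_\rho T_{p_2}(F|_\rho)$, Jensen's inequality and (1) give $\|T_pF-Q\|_2^2\le2ke^{-t}$.

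It remains to show that $\|T_{p_2}G_\rho\|_A\le2$ for each fixed $\rho$.

*Step 2: each logistic term is nearly constant in Wiener norm.* Put $\pi_\alpha=\sigma(s_\alpha)$ and $\mu_\alpha=\min(\pi_\alpha,1-\pi_\alpha)$. We have $\sigma'=\sigma(1-\sigma)$ and $|(\ln\sigma')'|\le1$. Hence $\sigma'(s_\alpha+s)\le2\mu_\alpha$ for $|s|\le q$. The function
$$\psi(s)=\frac{\sigma(s_\alpha+\Lambda(s))-\pi_\alpha}{\mu_\alpha}$$
is therefore $4q$-periodic, $2$-Lipschitz, and bounded by $2q$. Expand it as $\sum_{a\in\mathbb Z}\hat\psi(a)e^{\mathrm i\pi as/(2q)}$. Cauchy–Schwarz and Parseval's identity for $\psi'$ give
$$\sum_a|\hat\psi(a)|\le2q+2\Big(\sum_{a\ne0}\frac{4q^2}{\pi^2a^2}\Big)^{1/2}\le5q<\kappa.$$
Since $\xi_\alpha$ is linear, the real function $\phi_\alpha=\psi(\xi_\alpha)/\kappa$ satisfies
$$\sigma\big(s_\alpha+\Lambda(\xi_\alpha(x))\big)=\pi_\alpha+\mu_\alpha\kappa\,\phi_\alpha(x),\qquad\|\phi_\alpha\|_A\le1.\tag{2}$$

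*Step 3: a random CNF.* Introduce a new variable $z_\alpha$ for each $\alpha$. Independently for each $\alpha$, let
$$\zeta_\alpha=\begin{cases}(1+z_\alpha)/2&\text{with probability }2\mu_\alpha,\\ \mathbf 1[\pi_\alpha>1/2]&\text{otherwise.}\end{cases}$$
Define
$$\Phi(x,z)=\prod_\alpha\big(1-I_\alpha(x)\zeta_\alpha\big).$$
On $\pm1$ inputs, $\Phi$ is a CNF. Each clause has at most $w$ of the $x$-variables and at most one $z$-variable. The formula also makes sense for real $z$, and it is affine in each $z_\alpha$.

Apply a $\kappa$-random restriction $\rho_z$ to the $z$-variables, and substitute $\phi_\alpha(x)$ for each $z_\alpha$ that remains free. For fixed $x$, the resulting values of the $\zeta_\alpha$ are independent, with means
$$\mu_\alpha\big(1+\kappa\phi_\alpha(x)\big)+(1-2\mu_\alpha)\mathbf 1[\pi_\alpha>1/2]=\pi_\alpha+\mu_\alpha\kappa\phi_\alpha(x).$$
By (2), it follows that $G_\rho(x)=\mathbf E_{\Phi,\rho_z}\big[\Phi|_{\rho_z}(x,\phi(x))\big]$. Let $\rho_x$ be an independent $p_2$-random restriction of the $x$-variables, and let $\Psi=\Phi|_{\rho_x,\rho_z}$. Then
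$$T_{p_2}G_\rho(x)=\mathbf E\Big[\Psi\big(x,\ \phi|_{\rho_x}(x)\big)\Big].$$

Since $\Psi$ is affine in each $z_\alpha$, it agrees with its Fourier expansion for Boolean $x$ and all real $z$. By (2) and Fact 2, substituting $\phi|_{\rho_x}$ into a monomial of this expansion gives a function of Wiener norm at most $1$. Therefore
$$\|T_{p_2}G_\rho\|_A\le\mathbf E\,2^{\mathrm{DT}(\Psi)}.\tag{3}$$

*Step 4: switching at two rates.* The $z$-variables stay free with constant probability, which is too large for a direct use of Theorem 7. Fix $\Phi$, and replace each $z_\alpha$ by a product $z_{\alpha,1}\cdots z_{\alpha,w}$ of new variables. The result $\Phi'$ is a conjunction of functions of at most $2w$ variables each, hence a CNF of width at most $2w$.

Apply a $p_2$-random restriction to all variables of $\Phi'$. Each product retains a free variable with probability $\kappa$, and otherwise becomes a uniform sign. So this restriction induces exactly the distribution of $(\rho_x,\rho_z)$. Moreover, up to negating variables, $\Psi$ is obtained from the restricted $\Phi'$ by fixing all but one free variable in each surviving product. Theorem 7 now gives
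$$\Pr[\mathrm{DT}(\Psi)\ge s]\le(5p_2\cdot2w)^s=4^{-s}.$$
The right side of (3) is thus at most $\sum_{s\ge0}2^s4^{-s}=2$. ∎

**3.3 Undoing the noise.**

**Lemma 13.** *Let $0<p\le1/250$ and $0<\delta\le1$, and let $d\ge1$ be an integer. There are reals $\nu_0,\dots,\nu_{2d}$ with $\sum_a|\nu_a|\le(125/p)^d$ such that, whenever $\|F\|_2\le1$,*
$$\Big\|T_{1-\delta}F-\sum_{a=0}^{2d}\nu_aT_{a/(2d)}T_pF\Big\|_2\le e^{-\delta d}+2^{-d}.$$

*Proof.* Let $r=2d$, and let $L_0,\dots,L_r$ be the Lagrange basis polynomials for the nodes $0,1/r,\dots,1$. The absolute values of the coefficients of $L_a$ sum to at most $2^rr^r/(a!(r-a)!)$. Summing over $a$ gives at most $4^rr^r/r!\le(4e)^r\le125^d$.

Let $\mathcal L$ be the linear functional on polynomials with $\mathcal L(s^j)=((1-\delta)/p)^j$ for $j\le d$ and $\mathcal L(s^j)=0$ for $j>d$. Put $\nu_a=\mathcal L(L_a)$. Then $\sum_a|\nu_a|\le(125/p)^d$.

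The operator $\sum_a\nu_aT_{a/r}T_p$ multiplies degree $j$ by $p^j\sum_a\nu_a(a/r)^j$. By interpolation, this equals $(1-\delta)^j$ for $j\le d$ and $0$ for $d<j\le r$. For $j>r$, its absolute value is at most $p^{2d}(125/p)^d\le2^{-d}$. The claim follows from Parseval's identity. ∎

We now have our main bound on the Wiener norm.

**Theorem 14.** *Let $f$ be the $\{0,1\}$ indicator of an intersection of $k$ halfspaces over $\{-1,1\}^n$. Suppose that $\mathbb{NS}_\delta(f)\le\epsilon$ for some $0<\delta\le1$. Then there is a real $P$ with*
$$\|f-P\|_1\le4\epsilon,\qquad\|f-P\|_2^2\le8\epsilon,\qquad\|P\|_A\le\Big(\frac{\log k}\epsilon\Big)^{O(\log(1/\epsilon)/\delta)}.$$

*Proof.* Write $D=(\log k)/\epsilon$, so $D\ge2$. By Theorem 6, the hypothesis always holds at $\delta=c\epsilon^2/\log k$. We may therefore assume that $\delta$ is at least this value.

Take $F$ from Lemma 11, of width $W=D^{O(1)}$. Choose $d=O(\log(1/\epsilon)/\delta)$ with $e^{-\delta d}+2^{-d}\le\epsilon$. Then $d\le D^{O(1)}$.

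Apply Lemma 12 with $t=D^{C_2}$. The quantity $d\ln(125/p)$ is at most $C_2D^{O(1)}$, where the implied constant does not depend on $C_2$. So for a large enough constant $C_2$,
$$(125/p)^d\sqrt{2ke^{-t}}\le\epsilon.\tag{4}$$

Define $P=\sum_a\nu_aT_{a/(2d)}Q$, with the coefficients of Lemma 13. Then $\|P\|_A\le2(125/p)^d=D^{O(d)}$. Lemma 13 and (4) give $\|T_{1-\delta}F-P\|_2\le2\epsilon$. Also,
$$\|f-T_{1-\delta}F\|_2^2\le\|f-T_{1-\delta}F\|_1\le\mathbb{NS}_\delta(f)+\|f-F\|_1\le2\epsilon.$$
Both error bounds follow by the triangle inequality. ∎

Theorem 5 follows by applying Theorem 14 with $\epsilon/8$ in place of $\epsilon$ and $\delta=c\epsilon^2/\log k$.

## 4 Agnostic Learning via the Wiener Norm

**4.1 A Goldreich–Levin lemma for real frequencies.**

**Lemma 15.** *Let $r:\{-1,1\}^n\to[-1,1]$ be accessible through independent unbiased estimates with values in $[-1,1]$. Given $\eta,\gamma\in(0,1)$, in time $\mathrm{poly}(n,1/\eta,1/\gamma)$ one can construct a real function $\phi$ with $\|\phi\|_2\le1$, evaluable in time $\mathrm{poly}(n,1/\eta)$, such that with probability at least $1-\gamma$,*
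$$|\langle r,e_\omega\rangle|\le|\langle r,\phi\rangle|+\eta/2\qquad\text{for all }\omega\in\mathbb R^n.$$

*Proof.* Put $\beta=\eta/(2n)$. We construct spaces $V_j$ of real functions of $x_1,\dots,x_j$, each with an orthonormal basis. The space $V_0$ consists of the constants.

Given $V_{j-1}$, let $U_j=V_{j-1}\oplus x_jV_{j-1}$, an orthogonal sum. On $U_j$ define
$$B_j(u,v)=\mathbf E_{x,x',y}\big[r(x,y)\,r(x',y)\,u(x)\,v(x')\big],$$
where $x,x'\in\{-1,1\}^j$ and $y\in\{-1,1\}^{n-j}$ are independent and uniform. We have $B_j(u,u)=\mathbf E_y\langle r(\cdot,y),u\rangle^2$. So $B_j$ is positive semidefinite, and by Bessel's inequality its trace is at most $1$.

In an orthonormal basis, each entry of $B_j$ has an unbiased estimator that uses two oracle calls and has second moment at most $1$. By averaging, we obtain a symmetric $\widehat B_j$ with $\|\widehat B_j-B_j\|_{\mathrm{op}}\le\beta^2/4$, except with probability $\gamma/n$. This takes $\mathrm{poly}(\dim U_j,n,1/\beta,1/\gamma)$ samples. Let $V_j$ be spanned by the eigenvectors of $\widehat B_j$ with eigenvalue at least $\beta^2/2$.

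Suppose all these estimates succeed. Then $B_j(u,u)\ge\beta^2\|u\|_2^2/4$ on $V_j$, so $\dim V_j\le4/\beta^2$. (If a larger dimension ever appears, we stop and output $0$.) On the orthogonal complement we have
$$B_j(u,u)\le\beta^2\|u\|_2^2\qquad(u\in U_j\ominus V_j).\tag{5}$$
The form $B_n$ has rank at most one, so $\dim V_n\le1$. Output a unit vector $\phi\in V_n$, or $\phi=0$ if $V_n=\{0\}$. The basis of $V_j$ can be evaluated at a point by $j$ matrix-vector products, which gives the time bounds.

Let $\Pi_j$ be the orthogonal projection onto $V_j\otimes L^2(\{-1,1\}^{n-j})$, extended to complex functions. Thus $\Pi_0$ is the identity. Since $e_\omega$ is a product of one-variable functions of modulus one,
$$(\Pi_{j-1}-\Pi_j)e_\omega=u(x_1,\dots,x_j)\,v(x_{j+1},\dots,x_n).$$
Here $|v|=1$, $\|u\|_2\le1$, and the real and imaginary parts of $u$ lie in $U_j\ominus V_j$. By (5) and Cauchy–Schwarz, the inner product of this function with $r$ has modulus at most $\beta$. Summing over $j$ gives
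$$|\langle r,e_\omega\rangle|\le|\langle r,\Pi_ne_\omega\rangle|+n\beta\le|\langle r,\phi\rangle|+\eta/2.\qquad∎$$

**4.2 The learning algorithm.**

**Theorem 16.** *Given $R\ge1$ and membership queries on $\{-1,1\}^n$, one can find in time $\mathrm{poly}(n,R,1/\epsilon)$ a hypothesis with the following property. With probability at least $0.99$, its error under the uniform distribution is at most*
$$\mathrm{err}(f)+\|f-P\|_1+\epsilon$$
*for every $\pm1$-valued $f$ and every real $P$ with $\|P\|_A\le R$.*

*Proof.* Let $\eta=\epsilon/(2R)$. We maintain a function $h$ with values in $[-1,1]$, starting from $h=0$. Each round proceeds as follows.

1. Apply Lemma 15 to $r=(g-h)/2$ to obtain $\phi$.
2. For each $\chi\in\{\phi,\mathrm{sgn}\,h\}$, estimate $\langle g-h,\chi\rangle$ to within $\eta/4$. We take $\mathrm{sgn}\,0=1$.
3. If both estimates are below $3\eta/4$ in absolute value, output $\mathrm{sgn}\,h$.
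4. Otherwise choose a $\chi$ with a large estimate. Replace $h$ by $h\pm(\eta/2)\chi$, using the sign of the estimate, and truncate the values to $[-1,1]$.

Suppose all estimates are accurate. In Step 4, the signed correlation is at least $\eta/2$, and $\|\chi\|_2\le1$. Truncation cannot increase the distance to $g$. Each update therefore lowers $\|g-h\|_2^2$ by at least $\eta^2/4$, and there are at most $4/\eta^2$ updates.

The estimators in Step 2 have second moment at most $4$. So polynomially many samples, together with $\gamma=c\eta^2$ in Lemma 15, make the total failure probability at most $0.01$. The function $h$ is evaluated by replaying the updates.

At termination, $|\langle g-h,\mathrm{sgn}\,h\rangle|\le\eta$ and $|\langle g-h,\phi\rangle|\le\eta$. By Lemma 15, $|\langle g-h,e_\omega\rangle|\le2\eta$ for all $\omega$. Hence $|\langle g-h,f\rangle|\le2\eta R+2\|f-P\|_1$, and
$$\langle g,\mathrm{sgn}\,h\rangle\ \ge\ \mathbf E|h|-\eta\ \ge\ \langle h,f\rangle-\eta\ \ge\ \langle g,f\rangle-2\|f-P\|_1-3\eta R.$$
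This gives the stated error bound. ∎

## 5 New Learning Results

In each case we obtain error $\mathsf{opt}+O(\epsilon)$ for sufficiently small $\epsilon$. Rescaling $\epsilon$ then gives the stated theorems.

**5.1 The Boolean cube and the solid cube.** On $\{-1,1\}^n$, Theorem 3 follows from Theorems 5 and 16, after passing from $f$ and $P$ to $2f-1$ and $2P-1$.

On $[0,1]^n$, encode each coordinate by its first $m=\lceil\log(2nk/\epsilon)\rceil$ binary digits. The encoding $b$ is uniform, and the truncated point $\tilde x$ is an affine function of $b$. A polytope in $\tilde x$ is thus a polytope in $b$.

For $a\ne0$, the variable $a\cdot x$ has density at most $1/\|a\|_\infty$, and $|a\cdot(x-\tilde x)|\le n2^{-m}\|a\|_\infty$. So a polytope with $k$ facets separates $x$ from $\tilde x$ with probability at most $2nk2^{-m}\le\epsilon$. We run the Boolean algorithm on $b$, answering each query with the label of a fresh uniform point in the corresponding cell.

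**5.2 Gaussian distributions.**

*Proof of Theorem 4.* We use the central limit theorem in mean [Ess58]. It says that under the quantile coupling, a sum $U$ of $N$ uniform signs and a standard normal $Z$ satisfy $\mathbf E|U-\sqrt NZ|\le C$.

Split $b\in\{-1,1\}^{nm}$ into $n$ blocks of length $m$, and let $\tilde x(b)$ be the vector of block sums divided by $\sqrt m$. For a polytope $K$ with $k$ facets and $\Gamma(K)\le S$, the function $f_K(b)=\mathbf 1_K(\tilde x(b))$ is an intersection of $k$ halfspaces.

Suppose that $b$ is coupled with a standard Gaussian vector $x$ so that $\mathbf E|x-\tilde x(b)|=O(nm^{-1/4})$. By Fact 8(3) and Markov's inequality, a suitable $m=\mathrm{poly}(n/\epsilon)$ ensures
$$\Pr[f_K(b)\ne\mathbf 1_K(x)]\le\epsilon.\tag{6}$$
We use (6) twice.

*Noise sensitivity.* Let $\delta=\epsilon^2/(\pi S^2)$, and let $b,b'$ be $(1-\delta)$-correlated. In one block, condition on the set of positions where they agree. Its size $N$ has distribution $\mathrm{Bin}(m,1-\delta/2)$. The two block sums are $U+V$ and $U-V$, where $U$ and $V$ are independent sums of $N$ and $m-N$ signs.

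Couple $U$ and $V$ as above with independent standard normals $Z_1,Z_2$. Since $|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$, the normalized block sums are within $O(m^{-1/4})$ in expectation of
$$\sqrt{1-\delta/2}\,Z_1\pm\sqrt{\delta/2}\,Z_2.$$
These are $(1-\delta)$-correlated standard normals. Doing this independently in every block, and applying (6) and Fact 8(1), gives $\mathbb{NS}_\delta(f_K)\le3\epsilon$. By Theorem 14, $f_K$ is $O(\epsilon)$-close in $L^1$ to a function of Wiener norm at most
$$R=(\log k/\epsilon)^{O(S^2\epsilon^{-2}\log(1/\epsilon))}.$$

*Simulation.* Given a Gaussian point $x$, the quantile coupling determines one block sum from each coordinate. Let $b$ be a uniform string with these block sums. Then $b$ is uniform and (6) holds. Conversely, given $b$, the coordinates of $x$ are independent Gaussians conditioned on intervals. We answer a query at $b$ by drawing such an $x$ afresh and querying its label.

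Theorem 16 now returns a hypothesis $h$ for which the randomized rule $x\mapsto h(b)$ has error $\mathsf{opt}+O(\epsilon)$. The running time is $\mathrm{poly}(nm,R,1/\epsilon)$.

It remains to make the rule deterministic. Its randomness can be taken to be one permutation per block, applied to the sorted string with the required sum. By Markov's inequality, a random choice of permutations has error at most $\epsilon$ above the mean with probability $\Omega(\epsilon)$. We try $O(1/\epsilon)$ choices, estimate their errors, and keep the best. ∎

Fact 8(2) now gives Theorem 3 for the standard Gaussian. Any other given Gaussian is an affine image of the standard one, and affine preimages of polytopes have no more facets. This completes the proof of Theorem 3.

**5.3 Combinations of polytopes.** A Boolean function of $r$ polytopes is a linear combination of the indicators of their $2^r$ intersections, with coefficients bounded in terms of $r$. Each intersection has at most $rk$ facets. We apply Theorem 5 to each one, with $\epsilon$ reduced by a factor depending on $r$, and then use Theorem 16 and the reductions above.

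**Corollary 17.** *Fix $r$ and $\epsilon$. Under each distribution in Theorem 3, Boolean functions of $r$ polytopes with $k$ facets each are agnostically learnable with membership queries in time $\mathrm{poly}(n)\,k^{O(\log\log k)}$.*
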